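\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Cx}{\mathfrak C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}[1]{\textsf{#1}}

\title{\bf Coordinate-Wise Adaptivity Is Nearly Free under\\
Differential Privacy: A Minimax Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Adaptive optimizers are meant to exploit gradient geometry that is not known in
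advance. We show that this is possible under Differential Privacy (DP) at a
polylogarithmic price. First, we determine the minimax excess risk of private
convex empirical risk minimization, up to logarithmic factors, for \emph{every}
set of per-example gradients that is closed under shrinking and sign changes of
coordinates, and \emph{every} domain that is the ball of a symmetric norm. One
combinatorial quantity governs all these problems. Second, a \emph{single}
first-order method attains this rate for all gradient sets at once, with no
public data, no distributional assumption, and no tuning of a learning rate or
clipping threshold. By contrast, methods that post-process isotropically
privatized gradients, including \alg{DP-SGD}, \alg{DP-SignSGD} and
\alg{DP-Adam}, can lose a factor $\sqrt d$ on the Euclidean ball and $d$ on the
cube, however they are tuned.
\end{abstract}

\section{Introduction}

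A private optimizer clips each per-example gradient to a region and adds noise
shaped like that region. The usual choice is a Euclidean ball \cite{abadi}. Real
gradients fit a ball poorly: their coordinates differ in scale and in frequency,
and the pattern changes during training. Without privacy, \alg{AdaGrad} learns
such structure as it runs \cite{duchi,mcmahan}, and it is minimax optimal over a
broad family of coordinate-aligned geometries \cite{levy}.

Whether adaptivity has a comparable benefit under DP has remained unclear.
Compagnoni et al.\ \cite{compagnoni} study this question in a stochastic
differential equation model with isotropic noise. They find that
\alg{DP-SignSGD} is easier to tune than \alg{DP-SGD}, but that the two tuned
methods have the same rate. Better rates are available when the noise is matched
to the gradients \cite{asi,ghazi}. Those results treat particular gradient sets,
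and the algorithms need a description of the set or further assumptions under
which it can be estimated.

We therefore consider two settings. In \textbf{Setting A (known geometry)}, the
algorithm is designed for a given set $K$ of possible gradients. In
\textbf{Setting B (unknown geometry)}, one algorithm must serve every $K$, and it
pays in privacy for whatever it learns about $K$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Setting A:} We define a complexity $\Cx(K)$ and prove that every
private algorithm has excess risk $\Omega(\Cx(K))$. This holds for all solid
gradient sets, convex or not, and all symmetric norm balls
(Theorem~\ref{thm:lower}).
\item \textbf{Setting B:} We give an algorithm, \alg{DP-AdaLevel}, with excess
risk $\widetilde O(\Cx(K))$ for every $K$. Its guarantee depends only on the
gradients it actually meets (Theorem~\ref{thm:upper}). The two settings thus
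have the same rate up to logarithms.
\item No post-processing of the usual private gradient has this property
(Theorem~\ref{thm:iso}).
\item For smooth nonconvex losses, we replace the factor $C\sqrt d$ in the tuned
rate of \cite{compagnoni}, where $C$ is the clipping threshold, by the size of
the best axis-aligned ellipsoid containing the gradients
(Corollary~\ref{cor:nonconvex}).
\end{enumerate}
In short, adaptivity can improve private rates by polynomial factors, and
adapting the clipping and the noise obtains essentially all of the improvement
that coordinate structure allows.

\section{Related Work}

\paragraph{Optimal rates in private optimization.}
Bassily, Smith and Thakurta \cite{bst} settled the Euclidean case. Later work
treats other constraint sets \cite{ttz}, losses that are Lipschitz in the norm
defining the domain \cite{afkt,bgn,gopi}, and sparse gradients \cite{ghazi}.
Ghazi et al.\ \cite{ghazi} ask for algorithms that adapt to the sparsity. For
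linear queries with Euclidean error, Nikolov, Talwar and Zhang \cite{ntz} give a
nearly optimal mechanism for every \emph{known} geometry. We know of no earlier
characterization for convex losses in which the gradient set and the domain vary
independently over the families studied here.

\paragraph{Adaptive DP optimizers.}
The closest work is that of Asi et al.\ \cite{asi}. They clip to a given diagonal
ellipsoid, and prove matching lower bounds for box-shaped gradient sets on the
cube and the Euclidean ball. They learn the ellipsoid for generalized linear
models, under a moment-ratio assumption and with $n\gtrsim\sqrt d/\eps$. Other
methods take their geometry from public data \cite{zhou,kairouz}, or from past
noisy gradients without a minimax guarantee \cite{pichapati,li,ganesh}. Tang et
al.\ \cite{tang} observed that isotropic noise makes \alg{DP-Adam} behave like
\alg{DP-SGD}. Theorem~\ref{thm:iso} is a simple lower bound in the same spirit.
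Adaptation has also been studied for mean estimation \cite{huang,plan,dagan},
where dimension-free rates are impossible without the covariance \cite{gaucher}.
Our gradient sets are centered at the origin and aligned with known axes, so that
obstruction does not apply.

\paragraph{Techniques.}
Balancing clipping bias against noise is a familiar principle \cite{amin}. Our
alarms are a version of the sparse vector technique with individual charging of
Kaplan, Mansour and Stemmer \cite{kms}, which builds on \cite{gupta}. The lower
bound uses fingerprinting \cite{buv} with a Beta prior \cite{su}. The optimizer
uses the hyperbolic entropy \cite{ghai}. Regularizing to offset corrupted
gradients appears in \cite{zhang}, and locking in gains at running maxima appears
in \cite{dawid}. The main new ingredient is an argument that turns the clipping
error of any run into a fingerprinting instance of comparable difficulty.

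\section{Preliminaries}

\paragraph{General setup.}
We minimize $f=\frac1n\sum_{i=1}^nf_i$ over
$\X=\{x\in\R^d:\|x\|\le1\}$, where $n\ge2$. The norm is \emph{symmetric}: it is
invariant under permutations and sign changes of coordinates. We normalize it so
that the standard basis vectors have norm one, and write $\|\cdot\|_*$ for its
dual. Both norms are monotone in the absolute values of the coordinates and lie
between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Examples of $\X$ include the unit
balls $B_p$ of $\|\cdot\|_p$ for $1\le p\le\infty$.

Each $f_i:\R^d\to\R$ is convex, and $\nabla f_i$ is a fixed measurable choice of
subgradient. Gradients lie in a set $K\subseteq[-1,1]^d$. We call $K$
\emph{solid} if $v\in K$ and $|u|\le|v|$ imply $u\in K$. Absolute values,
minima and inequalities of vectors are taken coordinate-wise.

\paragraph{Differential privacy.}
Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/n]$.

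\begin{definition}[\cite{dwork}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
$\Prob[\mathcal A(S)\in E]\le e^\eps\Prob[\mathcal A(S')\in E]+\delta$ for all
events $E$ and all datasets $S,S'$ that differ in one loss.
\end{definition}

The minimax risk is
\[
\mathcal R(K)=\inf_{\mathcal A}\ \sup_{S=(f_1,\dots,f_n)}
\E f(\mathcal A(S))-\min_\X f .
\]
The infimum is over $(\eps,\delta)$-DP algorithms, which may know $K$, inspect the
losses in full, and output any point of $\R^d$. The supremum is over convex
losses with all subgradients in $K$.

\paragraph{Notation.}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and
$\widetilde O$ also hides logarithms. The indicator vector of $J\subseteq[d]$ is
$\one_J$. Given a tolerance $\zeta\in(0,1]$, put
\[
H=\Big\lceil\log_2\frac{16dn}{\delta\zeta}\Big\rceil\ge4,
\qquad T=\big\lceil(dn/\zeta)^2\big\rceil .
\]

\section{Theoretical Results}

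Section~\ref{sec:A} defines the complexity and gives the lower bound.
Section~\ref{sec:B} gives the adaptive algorithm and its consequences. All proofs
are in the appendix.

\subsection{Setting A: Known Geometry}\label{sec:A}

\begin{definition}\label{def:block}
A \emph{block} in $K$ consists of vectors $v_1,\dots,v_m\in K$, with $m\le n$ and
repetitions allowed, a nonempty set $J\subseteq[d]$, a real $a>0$ and an integer
$N\ge1$ such that
\[
\#\{i:|v_{ij}|\ge a\}\ge N\quad\text{for every }j\in J,
\qquad\text{and}\qquad mN\le|J|/\eps^2 .
\]
Its \emph{value} is $aN\|\one_J\|_*/n$. The complexity $\Cx(K)$ is the supremum
of the values of all blocks in $K$, and is zero if there are none.
\end{definition}

The first condition says that each coordinate of $J$ can carry a signal of size
$aN/n$. The second says that the examples carrying these signals are too few for
the signals to be released privately.

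\begin{theorem}\label{thm:lower}
For every solid $K$ and every symmetric norm, $\mathcal R(K)\gtrsim\Cx(K)$.
\end{theorem}

The complexity is usually easy to estimate.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $K\subseteq\mathcal E_s:=\{v:\sum_jv_j^2/s_j^2\le1\}$ for some
$s\in(0,\infty)^d$, then $\Cx(K)\le\|s\|_*/(n\eps)$.
\item If $\X=B_2$ and $K\subseteq B_2\cap\sqrt k\,B_1$, then
$\Cx(K)\le\min\{\sqrt d/(n\eps),\,k^{1/4}/\sqrt{n\eps}\}$.
\item If $\X=B_p$ and $K=B_r$, with any $p,r\in[1,\infty]$, then
\[
\Cx(K)\asymp\max_{1\le k\le d'\le d}\ \frac{(d')^{1-1/p}}{k^{1/r}}
\min\Big\{\frac{\sqrt k}{n\eps},\frac k{d'}\Big\}.
\]
\end{enumerate}
\end{proposition}

For the box $K=\{v:|v|\le\sigma\}$, optimizing $s$ in (i) gives
$\sum_j\sigma_j/(n\eps)$ on the Euclidean ball and
$(\sum_j\sigma_j^{2/3})^{3/2}/(n\eps)$ on the cube. These are the rates of
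\cite{asi}. Part (ii) is the rate of \cite{ghazi} for $k$-sparse gradients.

\subsection{Setting B: Unknown Geometry}\label{sec:B}

\subsubsection{\alg{DP-AdaLevel}}

The algorithm assigns a level to each coordinate. A higher level permits larger
contributions and carries more noise. A coordinate is promoted once clipping has
removed too much of its gradient.

\paragraph{The privatizer.}
Set $b_0=P_0=0$ and $M_0=100H^4/\eps$. For $\ell\ge1$, define the noise scale, the
capacity and the threshold
\begin{equation}\label{eq:param}
b_\ell=\frac{10H^2}{\eps}\Big(1+\frac1H\Big)^{\ell-1},\qquad
P_\ell=\Big(1+\frac1H\Big)^{2\ell-2},\qquad
M_\ell=M_0\Big(1+\frac1H\Big)^{\ell}.
\end{equation}
The positive \emph{levels} are the integers $\ell\ge1$ with $M_{\ell-1}\le n$.
There are at most $H^2$ of them. For each coordinate $j$ and positive level $\ell$
there is a public \emph{alarm} $(j,\ell)$, initially off. Let $\ell(j)$ be the
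highest level whose alarm at $j$ is on, or $0$ if there is none. Example $i$ has
secret \emph{dropped masses} $D_{ij}$ and \emph{charges} $c_{i\ell}$, initially
zero. In each of $T$ steps, the privatizer receives
$v_1,\dots,v_n\in\{-1,0,1\}^d$ and does the following.
\begin{enumerate}[leftmargin=*]
\item \emph{Clip.} For each $i$ and each $\ell\ge0$, if $v_i$ has more than
$P_\ell$ nonzero entries on $\{j:\ell(j)=\ell\}$, set all these entries to zero.
Add $1/T$ to $D_{ij}$ for each entry so dropped.
\item \emph{Release.} Publish
$Y_j=\sum_iv_{ij}+\mathcal N(0,Tb_{\ell(j)}^2)$ for every $j$, with independent
noise.
\item \emph{Promote.} Test the alarms that are off, one at a time in a fixed
order. To test $(j,\ell)$, compute $Q=\sum_{i:\,c_{i\ell}<P_\ell}D_{ij}$, and turn
the alarm on with log-odds
\[
(Q-M_{\ell-1})/b_\ell-5H .
\]
If it turns on, add $D_{ij}$ to $c_{i\ell}$ for every $i$ counted in $Q$.
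\end{enumerate}

\paragraph{The private gradient.}
At the iterate $x_t$, truncate the entries of each gradient to $[-1,1]$, which
changes nothing for gradients in $K$. Expand their absolute values in binary and
keep their signs:
\[
\nabla f_i(x_t)=\sum_{h=1}^H2^{-h}v_i^h+(\text{remainder}),
\qquad v_i^h\in\{-1,0,1\}^d .
\]
The entries of the remainder are at most $2^{-H}$ in absolute value, and
$v^h_{ij}\ne0$ implies $|\nabla f_i(x_t)|_j\ge2^{-h}$. Run a separate privatizer
for each digit $h$, and let $g_t=\frac1n\sum_h2^{-h}Y^h$. The noise in $g_{tj}$
has variance $T\nu_{tj}^2$, where
\[
\nu_{tj}^2=\sum_{h=1}^H\big(2^{-h}b_{\ell^h(j)}/n\big)^2 .
\]
The vector $\nu_t$ is public before step $t$ and is nondecreasing in $t$.

\paragraph{The update.}
Let $\psi(z)=\int_0^z\operatorname{arcsinh}(d\cdot y)\,\mathrm dy$ and
$u_{tj}=\nu_{tj}+T^{-1/2}$. For $r\in\{2^{-1},\dots,2^{-H}\}$, define
\[
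\omega_r=\max_{x\in\X}\sum_j(|x_j|-r/2)_+,\qquad
S_{t,r}=\{j:|x_{sj}|>r\text{ for some }s<t\},
\]
\[
\Omega_t(x)=\sum_r\frac1{\omega_r}\Big[\sum_{j\in S_{t,r}}(|x_j|-r/2)_+
+\sum_{j\notin S_{t,r}}(|x_j|-r)_+\Big].
\]
Start with $\Gamma_1=\zeta$. The iterate $x_t$ is the minimizer over $\X$ of the
strictly convex function
\begin{equation}\label{eq:ftrl}
\Phi_t(x)=\frac1T\sum_{s<t}\langle g_s,x\rangle+\sum_ju_{tj}\psi(x_j)
+\Gamma_t\Omega_t(x).
\end{equation}
After computing it, set
\begin{equation}\label{eq:gamma}
y_t=\sum_r\frac{r\,|S_{t+1,r}\setminus S_{t,r}|}{\omega_r},\qquad
\Gamma_{t+1}=\Gamma_t\Big(1+\frac{y_t}{4H}\Big).
\end{equation}
The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$. The first regularizer in
\eqref{eq:ftrl} absorbs the noise, and the second absorbs the clipping bias. The
algorithm uses $nT$ gradient evaluations and $T$ convex minimizations over $\X$.

\subsubsection{\alg{DP-AdaLevel} Attains the Minimax Rate in Every Solid Geometry}

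\begin{theorem}\label{thm:upper}
\alg{DP-AdaLevel} is $(\eps,\delta)$-DP on all datasets. For convex losses with
gradients in $[-1,1]^d$,
\[
\E f(\bar x)-\min_\X f\lesssim H^9\big(\E\,\Cx(K_{\rm run})+\zeta\big),
\qquad K_{\rm run}=\{\nabla f_i(x_t):i\le n,\ t\le T\}.
\]
Consequently, for every solid $K\subseteq[-1,1]^d$,
\[
\Cx(K)\lesssim\mathcal R(K)\lesssim H^9(\Cx(K)+\zeta),
\]
and this one algorithm has excess risk $\lesssim H^9(\mathcal R(K)+\zeta)$
whenever the gradients lie in $K$.
\end{theorem}

Since $H$ is logarithmic in $1/\zeta$, the additive term can be made polynomially
small. For the same reason, the bound used to normalize the gradients to
$[-1,1]^d$ may be loose by a polynomial factor.

The proof never estimates $K$. A coordinate is promoted only after losing mass, so
the noise is dominated by the clipping error. An example that loses mass at level
$\ell$ loses more than $P_\ell$ entries at once, and an example that exhausts its
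charge has also lost much mass. Heavy clipping error must therefore come from few
examples acting on many coordinates. Sampling their gradients produces a block,
whose value accounts for the error.

\textbf{Takeaway.} Knowing the coordinate geometry in advance improves the
worst-case excess risk by at most a polylogarithmic factor. In particular, all the
rates of Proposition~\ref{prop:examples} are attained without knowledge of $s$,
$k$ or $r$, and without any condition relating $n$ to $d$.

\subsubsection{Post-Processing Does Not Suffice}

Call a method \emph{isotropic} if it sees the data only through releases
\[
\sum_{i\in\gamma_t}\min\Big\{1,\frac{C_t}{\|\nabla f_i(x_t)\|_2}\Big\}
\nabla f_i(x_t)+\mathcal N(0,C_t^2\sigma_t^2I_d),
\qquad\text{with}\quad
\sum_t\Big(\frac{|\gamma_t|}{n\sigma_t}\Big)^2\le\eps^2 .
\]
The points $x_t$, the batches $\gamma_t$, the parameters $C_t,\sigma_t$ and the
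output in $\X$ may depend arbitrarily on earlier releases. The usual calibration
$\sigma_t\ge\frac{B}{n\eps}\sqrt{T'\log(1/\delta)}$, for $T'$ steps with batch size
$B$, meets the condition when $\delta\le1/e$. The class thus includes the three
optimizers of \cite{compagnoni}, with any learning rates and clipping thresholds.

\begin{theorem}\label{thm:iso}
Let $\X=B_p$ with $p\in[2,\infty]$, let $d\ge2$, and let $n$ be even with
$n\eps\ge d^{3/2}$. There is a solid $K$ with $\Cx(K)\le3/(n\eps)$ on which every
isotropic method has worst-case excess risk at least $(d-1)^{1-1/p}/(4n\eps)$.
\end{theorem}

\subsubsection{Smooth Nonconvex Losses}

\begin{corollary}\label{cor:nonconvex}
Let the $f_i$ be differentiable, possibly nonconvex, with gradients in
$[-1,1]^d\cap\mathcal E_s$. Suppose that $f$ is $L$-smooth on $\R^d$ and
$f(0)-\inf f\le F_0$. For each $\alpha\in(0,1]$ with $\alpha^2\le LF_0$, there is an
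$(\eps,\delta)$-DP algorithm, not depending on $s$, whose output $z$ satisfies
\[
\E\|\nabla f(z)\|_2=\widetilde O\Big(\alpha+
\frac{\|s\|_2\sqrt{LF_0}}{\alpha\,n\eps}\Big).
\]
\end{corollary}

Balancing the two terms, when the resulting $\alpha$ is admissible, gives
$(\E\|\nabla f(z)\|_2)^2=\widetilde O(\|s\|_2\sqrt{LF_0}/(n\eps))$. For
$s=(C,\dots,C)$ this has the form of the tuned rate in \cite{compagnoni}. When the
sorted semi-axes decay like $Cj^{-1/2}$, it is smaller by a factor $\sqrt d$, up to
logarithms.

\section{Conclusion}

For solid gradient sets and symmetric domains, the block complexity determines the
cost of private convex empirical risk minimization up to logarithms. One adaptive
algorithm attains this cost without being told the geometry.

\paragraph{Practitioner guidance.}
When coordinates differ greatly in scale, rescaling an already privatized gradient
may come too late. Our analysis suggests setting each coordinate's noise from the
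mass that clipping has removed there. This statistic can be tracked privately with
threshold tests, and it suffices for near-optimality.

\appendix

\section{Technical Results}

\begin{lemma}\label{lem:norm}
For all $J,S\subseteq[d]$ and $r\in(0,1]$,
\[
\|\one_J\|\,\|\one_J\|_*=|J|,\qquad \|r\one_S\|\le2+r|S|/\omega_r .
\]
\end{lemma}

\begin{proof}
Take a maximizer of $\langle\one_J,x\rangle$ over $\X$, restrict it to $J$, and
average it over the permutations of $J$. The result is a maximizer proportional to
$\one_J$, which proves the identity.

Next, $\omega_r=\max_J(\|\one_J\|_*-r|J|/2)>0$. Let $J_0\neq\emptyset$ attain this
maximum, and enlarge it to a set $J$ of size
$\min\{d,|J_0|+\lfloor2\omega_r/r\rfloor\}$. Then
$\|\one_J\|_*\ge\omega_r+r|J_0|/2\ge r|J|/2$, so $\|r\one_J\|\le2$. If $|J|=d$ we are
done. Otherwise $|J|\ge2\omega_r/r$, and $S$ is covered by at most
$1+r|S|/(2\omega_r)$ sets of size $|J|$.
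\end{proof}

The next lemma lets us charge a test only when its alarm turns on.

\begin{lemma}\label{lem:coin}
Let $X\in\{0,1\}$ have log-odds $\theta$, and let $W$ be the log-likelihood ratio of
$X$ against the law with log-odds $\theta-c$. If $\lambda\ge1$ and
$\lambda|c|\le1/4$, then $\E\exp(\lambda W-3\lambda^2c^2X)\le1$.
\end{lemma}

\begin{proof}
Let $\pi=\Prob[X=1]$ and $u=\lambda c$. Then $W=cX+\log(1+\pi(e^{-c}-1))$, so the
expectation equals
\[
\big(1+\pi(e^{u-3u^2}-1)\big)\big(1+\pi(e^{-c}-1)\big)^\lambda
\le\exp\big(\pi[e^{u-3u^2}-1+\lambda(e^{-c}-1)]\big).
\]
We have $\lambda(e^{-c}-1)\le-u+\lambda c^2\le-u+u^2$. The inequality
$\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, applied to $y=u-u^2$ gives
$e^{u-3u^2}-1\le u-u^2$. Hence the bracket is at most zero.
\end{proof}

We also need two ways to extract blocks from a weighted family of gradients.

\begin{lemma}\label{lem:sample}
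Consider a nonempty finite family of vectors in $K$, each of weight $1/T$, with
total weight $m\le n$. Fix $a>0$. Say that $v$ \emph{covers} $j$ if $|v_j|\ge a$,
and let $w_j$ be the total weight of the vectors that cover $j$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $a\|\min\{w,1/\eps\}\|_*\le4n\,\Cx(K)$.
\item Suppose that $w_j\ge M$ for all $j$ in a nonempty set $A$. If $\kappa\ge1$,
$M\ge4\kappa$ and $mM\le\kappa^2|A|/(2\eps^2)$, then
$aM\|\one_A\|_*\le4\kappa n\,\Cx(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k=\min\{n,\lfloor1/\eps\rfloor\}$. Draw $\lfloor n/k\rfloor\ge n/(2k)$
vectors independently and uniformly from the family, and let $U$ be the set of
coordinates they cover. Then
\[
\Prob[j\in U]\ge1-e^{-w_j/(2k)}\ge\tfrac12\min\{1,w_j/(2k)\}.
\]
Since $w\le n$, it follows that $\min\{w,1/\eps\}\le\min\{w,2k\}\le4k\,\E\one_U$.
For each outcome with $U\ne\emptyset$, keep at most $|U|$ of the drawn vectors that
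still cover $U$, and repeat each $k$ times. There are at most $\min\{n,k|U|\}$
resulting vectors, so they form a block on $U$ with $N=k$. Thus
$ak\|\one_U\|_*\le n\Cx(K)$, and Jensen's inequality gives the claim.

(ii) Draw $m'=\lfloor m/\kappa\rfloor$ vectors in the same way, and let
$N=\lfloor m'M/m\rfloor$. Since $M\le m$,
\[
M/\kappa\ge N\ge M/\kappa-2\ge M/(2\kappa).
\]
A binomial variable is at least the integer part of its mean with probability at
least $1/2$ \cite{kaas}. So for some outcome there is $J\subseteq A$, with
$|J|\ge|A|/2$, each of whose coordinates is covered at least $N$ times. As
$m'N\le mM/\kappa^2\le|J|/\eps^2$, this is a block. Finally,
$\|\one_A\|_*\le2\|\one_J\|_*$.
\end{proof}

\section{Theoretical Framework}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a block. Choose sets $I_i\subseteq\{j\in J:|v_{ij}|\ge a\}$ so that each
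$j\in J$ lies in exactly $N$ of them. Let $r=1/\|\one_J\|$. Given signs
$z_{ij}\in\{\pm1\}$, define
\[
f_i(x)=a\sum_{j\in I_i}|x_j-rz_{ij}|\quad(i\le m),\qquad f_i=0\quad(i>m).
\]
All subgradients lie in $K$ because $K$ is solid. Let $x$ be the output of a private
algorithm, let $y_j$ be the projection of $x_j/r$ onto $[-1,1]$, and put
$Z_j=\sum_{i:j\in I_i}z_{ij}$. We have $|x_j-rz_{ij}|\ge r(1-y_jz_{ij})$, with
equality when $|x_j|\le r$. For every sign vector $u$ supported on $J$, the point
$ru$ lies in $\X$. Using Lemma~\ref{lem:norm},
\begin{equation}\label{eq:lb}
f(x)-\min_\X f\ge\frac{a\|\one_J\|_*}{n}\cdot\frac1{|J|}\sum_{j\in J}(u_j-y_j)Z_j .
\end{equation}
Set $\beta=36^2$.

$\bullet$ \emph{Case $N<2\beta$.} Replacing $N$ by $1$ keeps the block valid and
changes its value by a bounded factor. Take uniform signs and $u_j=Z_j$. Flipping
$Z_j$ changes one loss, so $\E[y_jZ_j]$ is at most the largest total variation
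distance between outputs on neighboring datasets. This is at most
$(e^\eps-1+2\delta)/(e^\eps+1)<3/4$. The average in \eqref{eq:lb} therefore has
expectation at least $1/4$.

$\bullet$ \emph{Case $N\ge2\beta$.} Draw independent $\theta_j\in[-1,1]$ with density
proportional to $(1-\theta^2)^{\beta-1}$. Given $\theta$, draw independent signs
$z_{ij}$ with mean $\theta_j$. By conjugacy, the posterior mean of $\theta_j$ is
$Z_j/(N+2\beta)$, so $\E[y_jZ_j]=(N+2\beta)\E[y_j\theta_j]$. With
$U_i=\sum_{j\in I_i}y_j(z_{ij}-\theta_j)$, this gives
\[
\sum_i\E U_i=2\beta\sum_j\E[y_j\theta_j].
\]
Define $U_i'$ in the same way, but with $y$ computed after row $i$ of the input is
resampled given $\theta$. Then $\E U_i'=0$ and $\E|U_i'|\le\sqrt{|I_i|}$, and both
variables are bounded by $2|I_i|$ in absolute value. Applying privacy to their
positive and negative parts,
\[
\E U_i\le\sinh(\eps)\,\E|U_i'|+4\delta|I_i|\le2\eps\sqrt{|I_i|}+4\delta|I_i| .
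\]
Now $\sum_i|I_i|=N|J|$, $mN\le|J|/\eps^2$ and $\delta N\le1$. By Cauchy--Schwarz,
$\sum_i\E U_i\le2\eps\sqrt{mN|J|}+4|J|\le6|J|$. Hence
$\sum_j\E[y_jZ_j]\le6N|J|/\beta$.

Take $u_j=\operatorname{sign}\theta_j$, so that $\E[u_jZ_j]=N\E|\theta_j|$. Since
$\E\theta_j^2=1/(2\beta+1)$ and $\E\theta_j^4\le3(\E\theta_j^2)^2$, H\"older's
inequality gives $\E|\theta_j|\ge1/(3\sqrt\beta)$. The average in \eqref{eq:lb}
therefore has expectation at least $N/108-N/216=N/216$.

In both cases, some dataset has expected excess risk at least an absolute constant
times the value of the block.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(i) Every block satisfies $a^2N\sum_{j\in J}s_j^{-2}\le m$. Hence
\[
aN\le\frac1\eps\Big(\frac1{|J|}\sum_{j\in J}s_j^{-2}\Big)^{-1/2}
\le\frac{\bar s}{\eps},\qquad\text{where }\bar s=\frac1{|J|}\sum_{j\in J}s_j .
\]
The vector $\bar s\one_J$ is an average of permutations of the restriction of $s$ to
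$J$, so its dual norm is at most $\|s\|_*$.

(ii) The argument for (i) gives $aN\le1/\eps$, which yields the first bound.
Multiplying this by $aN|J|\le n\sqrt k$ yields the second.

(iii) Given a block, put $d'=|J|$ and $k=\max\{1,Nd'/m\}\le d'$. Then
$a\le k^{-1/r}$, $N\le kn/d'$ and $N^2\le kmN/d'\le k/\eps^2$. This proves the upper
bound, since rounding $k$ costs a constant factor.

Conversely, given integers $k\le d'$, let
$m=\min\{n,\lfloor d'/(\eps\sqrt k)\rfloor\}\ge1$. Take $m$ vectors with $k$ entries
equal to $a=k^{-1/r}$, placed consecutively and cyclically in $[d']$. If $mk\ge d'$,
they form a block on $[d']$ with $N=\lfloor mk/d'\rfloor$. Otherwise they form a
block on $[mk]$ with $N=1$. In either case the value is at least
$a(d')^{1-1/p}mk/(2d'n)$, and
$mk/(d'n)\ge\frac12\min\{k/d',\sqrt k/(n\eps)\}$.
\end{proof}

\subsection{Privacy of \alg{DP-AdaLevel}}

\begin{lemma}\label{lem:privacy}
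The transcript of all releases and test outcomes is $(\eps,\delta)$-DP, for any rule
that computes $x_t$ from the earlier transcript.
\end{lemma}

\begin{proof}
Fix datasets that differ in example $i$. Given the earlier transcript, the clipped
vectors, dropped masses and charges of an example depend only on its own loss. They
therefore agree in the two runs for all other examples. Let $\mu=\eps/(10H^2)$, so
that $P_\ell/b_\ell^2=\mu^2$ for $\ell\ge1$. Fix a digit and a level $\ell\ge1$.

In each step, the two clipped sums on the coordinates of level $\ell$ differ by at
most $2\sqrt{P_\ell}$ in Euclidean norm. Their distance $c$, in units of the noise
standard deviation, satisfies $c^2\le4\mu^2/T$. The log-likelihood ratio $W$ of this
release satisfies $\E e^{\lambda W}=e^{\lambda(\lambda+1)c^2/2}\le e^{3\lambda^2c^2}$
for $\lambda\ge1$. Coordinates of level zero always release zero.

In a test at level $\ell$, the log-odds differ by $c=(q-q')/b_\ell$, where
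$q,q'\in[0,1]$ are the contributions of example $i$ to $Q$ in the two runs. So
$|c|\le\mu$ and $c^2\le(q+q')/b_\ell^2$. When the alarm turns on, $q$ and $q'$ are
added to the respective charges, and a charge never exceeds $P_\ell+1\le2P_\ell$.
The sum of $c^2$ over the tests that turn an alarm on is thus at most $4\mu^2$.

Let $V$ be the sum of $c^2$ over all Gaussian releases and all tests that turn an
alarm on. There are $H$ digits and at most $H^2$ levels, so $V\le8H^3\mu^2$ on every
transcript. Take $\lambda=2H/\eps$, for which $\lambda\mu\le1/4$ and
$3\lambda^2V\le H$. By Lemma~\ref{lem:coin} and successive conditioning, the total
log-likelihood ratio $W_{\rm tot}$ satisfies
$\E\exp(\lambda W_{\rm tot}-3\lambda^2V)\le1$. Therefore
$\Prob[W_{\rm tot}>\eps]\le e^{H-2H}\le\delta$, which implies $(\eps,\delta)$-DP.
\end{proof}

\subsection{The Dropped Mass Is Bounded by the Complexity}

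Let $\mathcal G$ be the event that, in all $H$ privatizers, no test with
$Q<M_{\ell-1}$ turns its alarm on and every test with $Q\ge M_\ell$ does. Since
$M_\ell-M_{\ell-1}=10Hb_\ell$, each test violates this with conditional probability at
most $e^{-5H}\le2^{-7H}$. There are at most $TdH^3\le2^{5H}$ tests, so
\begin{equation}\label{eq:good}
\Prob[\mathcal G^c]\le4^{-H}.
\end{equation}

\begin{lemma}\label{lem:mass}
Fix a digit $h$, let $a=2^{-h}$, and let $D_j=\sum_iD_{ij}$ be the final dropped mass
at $j$ in its privatizer. On $\mathcal G$,
\[
a\|D\|_*\lesssim H^6\,n\,\Cx(K_{\rm run}).
\]
\end{lemma}

\begin{proof}
Fix a run in $\mathcal G$ and write $\Cx=\Cx(K_{\rm run})$. Give each pair $(i,t)$ the
weight $1/T$ and the vector $\nabla f_i(x_t)$. A pair that drops an entry at $j$
covers $j$ in the sense of Lemma~\ref{lem:sample}. Define
\[
A_\ell=\{j:D_j\ge M_\ell\},\qquad
E_\ell=\{i:c_{i\ell}\ge P_\ell\text{ at the end of the run}\}.
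\]
Thus $E_\ell$ is the set of examples that exhaust their charge at level $\ell$.

$\bullet$ \emph{Step 1: Consequences of $\mathcal G$.} In one step, a coordinate loses
mass at most $n/T\le1$. For each level $\ell\ge1$ we have three facts.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\ell(j)\ge\ell$, then $j$ has already lost mass at least $M_{\ell-1}$.
Indeed, an alarm at $j$ of level at least $\ell$ has turned on.
\item Examples outside $E_\ell$ drop mass at most $M_\ell+1$ at $j$ during the steps
that begin with $\ell(j)<\ell$. Indeed, these examples are counted in every test at
level $\ell$, and the test of $(j,\ell)$ before the last such step, if there is one,
had $Q<M_\ell$.
\item $|E_\ell|\le|A_{\ell-1}|(M_\ell+1)/P_\ell$. Indeed, the alarm $(j,\ell)$ turns on
at most once, and only if $j\in A_{\ell-1}$. It then adds a total of $Q$ to the
charges. Here $Q\le M_\ell+1$, because any earlier test of this alarm had $Q<M_\ell$
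and the set of counted examples only shrinks.
\end{enumerate}

$\bullet$ \emph{Step 2: Extracting a block.} Suppose that $\ell\ge1$ satisfies
\begin{equation}\label{eq:regular}
A_{\ell+1}\ne\emptyset,\qquad|A_{\ell-1}|\le2|A_{\ell+1}|,\qquad
M_{\ell-1}\ge1600H^5 .
\end{equation}
Then $M_{\ell+1}\le n$, so $\ell+2$ is a level. Let $\mathcal P$ be the set of pairs
$(i,t)$ such that either $i\in E_\ell\cup E_{\ell+2}$, or example $i$ drops entries of
level $\ell$ or $\ell+1$ in step $t$. Let $m\le n$ be its total weight.

We first bound $m$. A pair of the second kind drops more than $P_\ell$ entries. By
(a), they lie on coordinates of $A_{\ell-1}$, and these coordinates have level below
$\ell+2$ at that time. By (b) at level $\ell+2$, such pairs with $i\notin E_{\ell+2}$
have total weight at most $|A_{\ell-1}|(M_{\ell+2}+1)/P_\ell$. By (c), the same
quantity bounds each of $|E_\ell|$ and $|E_{\ell+2}|$. Since $H\ge4$, we have
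$M_{\ell+2}+1\le2M_{\ell-1}$. Therefore
\begin{equation}\label{eq:weight}
m\le12\,|A_{\ell+1}|\,M_{\ell-1}/P_\ell .
\end{equation}

Next, fix $j\in A_{\ell+1}$. Consider the steps up to and including the one in which
its dropped mass first reaches $M_{\ell+1}$. By (a), all of them begin with
$\ell(j)<\ell+2$. In these steps, a pair outside $\mathcal P$ can drop at $j$ only when
$\ell(j)<\ell$. By (b), such pairs contribute at most $M_\ell+1$. So the pairs of
$\mathcal P$ that cover $j$ have weight at least
\[
M_{\ell+1}-M_\ell-1\ge M:=M_{\ell-1}/(2H).
\]

Put $\kappa=200H^4$. Then $M\ge4\kappa$ by \eqref{eq:regular}. By \eqref{eq:param},
$M_{\ell-1}^2/P_\ell=M_0^2=\kappa^2/(4\eps^2)$, so \eqref{eq:weight} gives
\[
mM\le\frac{3}{2H}\cdot\frac{\kappa^2|A_{\ell+1}|}{\eps^2}
\le\frac{\kappa^2|A_{\ell+1}|}{2\eps^2}.
\]
Lemma~\ref{lem:sample}(ii) now yields
\begin{equation}\label{eq:oneblock}
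aM_{\ell-1}\|\one_{A_{\ell+1}}\|_*\le1600H^5n\,\Cx .
\end{equation}

$\bullet$ \emph{Step 3: All large thresholds.} Let $M_*=2^{14}H^5/\eps$, and consider
$k$ with $M_k\ge M_*$ and $A_k\ne\emptyset$. Then $k>2H$ and
$M_{k-2H}\ge M_k/e^2\ge1600H^5$. The sets
\[
A_k\subseteq A_{k-2}\subseteq\dots\subseteq A_{k-2H}
\]
have sizes between $1$ and $d<2^H$, so at one of these $H$ inclusions the size at most
doubles. This gives an $\ell$ that satisfies \eqref{eq:regular}, with $\ell+1\le k$ and
$\ell-1\ge k-2H$. Since $A_k\subseteq A_{\ell+1}$ and $M_k\le e^2M_{\ell-1}$,
inequality \eqref{eq:oneblock} implies $aM_k\|\one_{A_k}\|_*\lesssim H^5n\Cx$.

$\bullet$ \emph{Step 4: Summation.} As $M_{k+1}-M_k=M_k/H$,
\[
D\le\min\{D,2M_*\}+\sum_{k:\,M_*\le M_k\le n}\frac{M_k}{H}\one_{A_k}.
\]
Lemma~\ref{lem:sample}(i), applied to all pairs, gives
$a\|\min\{D,2M_*\}\|_*\lesssim H^5n\Cx$. The sum has at most $H^2$ terms, and Step 3
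bounds each of them.
\end{proof}

\subsection{Optimization with Coordinate-Wise Bias}

Lemma~\ref{lem:mass} controls the norm of the time-averaged absolute bias. This can be
far smaller than the time-averaged norm of the bias, which is what a standard analysis
needs. The difference matters if the iterates keep moving to the coordinates that are
currently biased. The regularizer $\Omega_t$ earns negative regret from such movement.

\begin{lemma}\label{lem:opt}
Let $f$ be convex, and run \eqref{eq:ftrl}--\eqref{eq:gamma} with
\[
g_{tj}=\nabla f(x_t)_j-e_{tj}+\sqrt T\,\nu_{tj}Z_{tj}.
\]
Assume that $Z_t$ is standard Gaussian given the past and $x_t,e_t,\nu_t$, and that
$\nu_t\ge0$ is bounded, nondecreasing and known before $x_t$ is chosen. Assume also
that $\|e_t\|_\infty\le1$ and $\|\nabla f(x_t)-e_t\|_\infty\le2$. Then, with
$\Delta=\frac1T\sum_t|e_t|$,
\[
\E f(\bar x)-\min_\X f\lesssim H^2\big(\E\|\Delta\|_*+\E\|\nu_T\|_*+\zeta\big).
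\]
\end{lemma}

\begin{proof}
Let $x^*$ minimize $f$ over $\X$. Write $\Psi_t(x)=\sum_ju_{tj}\psi(x_j)$, set
$u_{T+1}=u_T$, and let $\mathcal B_t$ be the Bregman divergence of $\Psi_t$. On $\X$ we
have $0\le\Omega_t\le H$. We also have $0\le\Psi_t\le H\|u_t\|_*$, because
$0\le\psi(z)\le H|z|$ for $|z|\le1$.

$\bullet$ \emph{Step 1: Regret.} Each $j\in S_{t+1,r}\setminus S_{t,r}$ has
$|x_{tj}|>r$. Hence $\Omega_{t+1}-\Omega_t$ equals the constant $y_t/2$ in a
neighborhood of $x_t$. In particular $y_t\le2H$. The convex function
$\widetilde\Phi_t=\Phi_t+\Gamma_t(\Omega_{t+1}-\Omega_t)$ has a local minimum over $\X$
at $x_t$, and thus a global one. Since $\widetilde\Phi_t-\Psi_t$ is convex, first-order
optimality gives
\[
\widetilde\Phi_t(x)\ge\Phi_t(x_t)+\Gamma_ty_t/2+\mathcal B_t(x,x_t)
\qquad\text{for }x\in\X .
\]
Moreover, $\Phi_{t+1}\ge\widetilde\Phi_t+\langle g_t,\cdot\rangle/T$ and
$\Gamma_ty_t/2=2H(\Gamma_{t+1}-\Gamma_t)$. Setting
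$R_t=\sup_{x\in\R^d}\{\langle g_t,x_t-x\rangle/T-\mathcal B_t(x,x_t)\}$, we get
\[
\min_\X\Phi_{t+1}\ge\min_\X\Phi_t+2H(\Gamma_{t+1}-\Gamma_t)
+\langle g_t,x_t\rangle/T-R_t .
\]
Sum over $t$, and use $\min_\X\Phi_1=0$ and $\min_\X\Phi_{T+1}\le\Phi_{T+1}(x^*)$:
\begin{equation}\label{eq:regret}
\frac1T\sum_t\langle g_t,x_t-x^*\rangle
\le H\|u_T\|_*+2H\zeta-H\Gamma_{T+1}+\sum_tR_t .
\end{equation}

$\bullet$ \emph{Step 2: Noise.} The conjugate of $\psi$ is $\psi^*(y)=(\cosh y-1)/d$.
Let $\xi_j=g_{tj}/(Tu_{tj})$ and $\eta_j=\psi'(x_{tj})$. Then
$\cosh(\eta_j)/d\le|x_{tj}|+1/d$, and Taylor's theorem gives
\[
R_t=\sum_ju_{tj}\big[\psi^*(\eta_j-\xi_j)-\psi^*(\eta_j)+\xi_j(\psi^*)'(\eta_j)\big]
\le\sum_ju_{tj}\Big(|x_{tj}|+\frac1d\Big)\frac{\xi_j^2e^{|\xi_j|}}2 .
\]
Since $|\xi_j|\le(2+|Z_{tj}|)/\sqrt T$, the conditional expectation of
$\xi_j^2e^{|\xi_j|}$ is $\lesssim1/T$. The vector $|x_t|+\one_{[d]}/d$ has norm at most
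$2$. Therefore
\begin{equation}\label{eq:stab}
\E\sum_tR_t\lesssim\E\|u_T\|_*\le\E\|\nu_T\|_*+\zeta .
\end{equation}

$\bullet$ \emph{Step 3: Bias.} Let $x^{\max}=\max_t|x_t|$, coordinate-wise. Then
$x^{\max}\le2^{-H}\one_{[d]}+2\sum_rr\one_{S_{T+1,r}}$. We apply Lemma~\ref{lem:norm},
and then \eqref{eq:gamma} with $\log(1+y)\ge y/2$ on $[0,1/2]$:
\[
\|x^{\max}\|\le1+4H+2\sum_ty_t\le1+4H+16H\log(\Gamma_{T+1}/\zeta).
\]
Also $\frac1T\sum_t\langle e_t,x_t-x^*\rangle\le\|\Delta\|_*(\|x^{\max}\|+1)$. For all
$A,\Gamma>0$ we have $A\log(\Gamma/\zeta)-\Gamma\le A\log(A/\zeta)$. Taking
$A=16\|\Delta\|_*\le16d$, for which $\log(A/\zeta)\le H$, we obtain
\begin{equation}\label{eq:bias}
\frac1T\sum_t\langle e_t,x_t-x^*\rangle-H\Gamma_{T+1}\lesssim H^2\|\Delta\|_* .
\end{equation}
This also holds, trivially, when $\Delta=0$.

By convexity, $f(\bar x)-f(x^*)\le\frac1T\sum_t\langle\nabla f(x_t),x_t-x^*\rangle$. The
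right side has the same expectation as $\frac1T\sum_t\langle g_t+e_t,x_t-x^*\rangle$.
Adding \eqref{eq:regret} and \eqref{eq:bias} and using \eqref{eq:stab} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy is Lemma~\ref{lem:privacy}. The bias $e_t$ consists of the dropped digits and
the remainders, so the hypotheses of Lemma~\ref{lem:opt} hold. Let $D^h$ be the final
dropped mass for digit $h$, and put $\bar D=\frac1n\sum_h2^{-h}D^h$. Then
$\Delta\le\bar D+2^{-H}\one_{[d]}$.

On $\mathcal G$, a coordinate at level $\ell\ge1$ for digit $h$ has
$b_\ell\le M_{\ell-1}\le D^h_j$, so $\nu_T\le\bar D$. Lemma~\ref{lem:mass} then gives
\[
\|\Delta\|_*+\|\nu_T\|_*\lesssim H^7\,\Cx(K_{\rm run})+\zeta .
\]
Off $\mathcal G$, the left side is at most $2d$, because $b_\ell\le n$ at every level. By
\eqref{eq:good}, this contributes at most $\zeta$ in expectation. Lemma~\ref{lem:opt}
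now gives the first bound. The remaining claims follow from Theorem~\ref{thm:lower} and
the monotonicity of $\Cx$ under inclusion.
\end{proof}

\subsection{Isotropic Methods and Nonconvex Losses}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $a=1/(2n\eps)$ and $K=[-1,1]\times[-a,a]^{d-1}$. Then $K\subseteq\mathcal E_s$ with
$s_1=\sqrt2$ and $s_j=a\sqrt{2d}$ for $j\ge2$. Since $\|s\|_1\le3$,
Proposition~\ref{prop:examples}(i) gives $\Cx(K)\le3/(n\eps)$.

Draw $\theta=(\theta_2,\dots,\theta_d)$ uniformly from $\{\pm1\}^{d-1}$, and let
$f_i(x)=(-1)^ix_1-a\sum_{j\ge2}\theta_jx_j$. The first coordinate cancels in $f$. All
gradients have the same norm, which is at least one. So clipping multiplies them by a
factor that is at most $C_t$ and does not depend on $\theta$.

Compare the transcript $Y$ with the one in which coordinates $j\ge2$ of every release
are pure noise. By the chain rule, their Kullback--Leibler divergence is at most
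\[
\frac{(d-1)a^2}2\,\E\sum_t\frac{|\gamma_t|^2}{\sigma_t^2}\le\frac{d-1}8 .
\]
The $\theta_j$ are independent, so $\sum_jI(\theta_j;Y)\le I(\theta;Y)\le(d-1)/8$.
Pinsker's inequality gives $\E\|\E[\theta\mid Y]\|_2^2\le(d-1)/4$. Let $q\le2$ be the
exponent dual to $p$. Then $\E\|\E[\theta\mid Y]\|_q\le(d-1)^{1/q}/2$. Thus any output
in $B_p$ has expected loss at least $-a(d-1)^{1/q}/2$, while
$\min_\X f=-a(d-1)^{1/q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
Let $\rho=\alpha/L$, $R=\lceil LF_0/\alpha^2\rceil$ and $z_1=0$. In round $k\le R$,
consider
\[
\phi_k(x)=\frac{f(z_k+\rho x)-f(z_k)}\rho+\frac\alpha2\|x\|_2^2,\qquad x\in B_2 .
\]
By smoothness, $\phi_k$ is convex and $\min_{B_2}\phi_k\le\alpha-\|\nabla f(z_k)\|_2$.
Run \alg{DP-AdaLevel} on the gradients $\nabla f_i(z_k+\rho x)$, and add the public
vector $\alpha x_t$ to $g_t$. Use the parameters
\[
\eps'=\frac{\eps}{\sqrt{8R\log(2/\delta)}},\qquad\delta'=\frac\delta{2R},
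\qquad\zeta=\alpha,
\]
and set $z_{k+1}=z_k+\rho\bar x$. By advanced composition
\cite[Theorem 3.20]{dwork}, the $R$ rounds are $(\eps'',\delta)$-DP with
$\eps''=\eps'\sqrt{2R\log(2/\delta)}+R\eps'(e^{\eps'}-1)\le\eps$.

Lemma~\ref{lem:mass} uses no convexity, and Lemma~\ref{lem:opt} uses only that of
$\phi_k$. So the proof of Theorem~\ref{thm:upper}, with
Proposition~\ref{prop:examples}(i), bounds the expected error in each round by
$\tau=\widetilde O(\|s\|_2\sqrt R/(n\eps)+\alpha)$. Consequently
\[
\E[f(z_{k+1})-f(z_k)]/\rho\le\alpha+\tau-\E\|\nabla f(z_k)\|_2 .
\]
Summing over $k$ shows that a uniformly chosen $z_k$ has expected gradient norm at most
$F_0/(\rho R)+\alpha+\tau\le2\alpha+\tau$.
\end{proof}

\section{Limitations}

The results are theoretical. We have not optimized the constants or the factor $H^9$,
and the algorithm uses polynomially many full-batch steps. The characterization
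concerns empirical risk, approximate DP and general convex losses. It does not cover
population risk, and smoothness can permit faster rates on some domains. The algorithm
adapts to structure in a known basis, not to an unknown rotation. Finally, we do not
claim that the nonconvex rate in Corollary~\ref{cor:nonconvex} is optimal.

\end{document}
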